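# Nearly Optimal, Dimension-Free Sampling of Logistic Gaussian Process Posteriors under a Density Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give an algorithm that samples the infinite dimensional posterior of a logistic Gaussian process prior to total variation error $\varepsilon$. The sample space may have any dimension. The covariance need not be smooth, but its variance must be bounded by some $\tau^2\ge1$. Suppose that posterior densities carry negligible mass where they exceed a known level $b$, and that the sample size $n$ exceeds a multiple of $\log(nb\tau/\varepsilon)$. Then the algorithm runs in polynomial time and evaluates the process at $O(nb\tau^2\log^3(nb\tau/\varepsilon))$ nodes. For $4\le b\le e^{\sqrt n}$, every method that only evaluates the covariance needs order $nb$ nodes in the worst case. For data drawn from the model, with $\tau$ and $\varepsilon$ fixed, $n^{1+o(1)}$ nodes suffice. If one knows only that the true density is bounded, the worst case number of nodes is $\exp(\Theta(\sqrt n))$.

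*Keywords and Phrases:* Bayesian nonparametrics, Data augmentation, Entropy contraction, Imputation, Query complexity.

## 1 Introduction

The logistic Gaussian process priors of Leonard (1978) and Lenk (1988) obtain a random density by exponentiating and normalizing a Gaussian process. Their statistical properties are well understood (van der Vaart and van Zanten 2008). Computation is harder, because the normalizing integral depends on the whole sample path.

Tokdar (2007) asked for a fast and accurate sampler that works for every prior of this kind. He kept the process at finitely many nodes, imputed it elsewhere, and let the nodes change during the simulation. His Theorem 3.1 shows, for Hölder continuous processes, that the approximate Bayes estimate converges as the nodes fill the sample space. Filling a space takes exponentially many nodes in its dimension. His reported running times already rise steeply between one and two dimensions.

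Later work has mostly changed the target or left the error unquantified. Riihimäki and Vehtari (2014) use a Laplace approximation on a grid. Paulin, Jung and Benczúr (2026) bound the bias of a Langevin sampler for a model with finitely many features. Kim, Ghosh, Pati and Bandyopadhyay (2026) design a finite rank prior with an exact likelihood, and Chen, Kock, Lee and Nott (2026) use a generalized posterior.

Another line of work replaces the exponential by a bounded link and removes the integral with latent rejected points (Adams, Murray and MacKay 2009a,b; Rao, Lin and Dunson 2016; Gonçalves and Gamerman 2018). We know of no earlier bound on the cost of sampling the original posterior that is polynomial in $n$ and free of both dimension and smoothness.

We prove such a bound, and show that its number of nodes is optimal up to logarithms when the variance is bounded by a constant. The governing quantity is the height $b$ of the posterior densities relative to the base measure. About $nb$ nodes suffice, and methods that only evaluate the covariance cannot do with fewer in general. Some condition on the posterior is unavoidable. Even for data from a fixed bounded density, such methods can require $\exp(c\sqrt n)$ nodes.

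Our sampler uses the latent point device of Adams, Murray and MacKay. The main new fact is that, suitably tuned, each sweep halves the Kullback-Leibler divergence from the target, up to a negligible term. The proof compares the information in the latent points with the Bregman divergence of the negative log likelihood.

Transport inequalities with a Bregman cost are due to Bobkov and Ledoux (2000); see also Cordero-Erausquin (2017). Ascolani, Lavenant and Zanella (2024) use transport to prove entropy contraction for Gibbs samplers with log-concave targets, at a rate set by a condition number. Our target need not be log-concave, and we assume nothing about conditioning. We recover enough convexity from a second set of random nodes, using a margin argument of the kind introduced by Langford and Shawe-Taylor (2002).

Section 2 defines the priors and Section 3 the algorithm. Section 4 states the main theorem and its consequences, and Section 5 gives the lower bounds. Section 6 treats a finite set of candidate covariances, and Section 7 discusses what remains open. All proofs are in the Appendix.

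## 2 Logistic Gaussian Process Priors

Let $(\mathcal I,\mu)$ be a standard Borel probability space, and let

$$W(t)=\sum_{k\ge1}x_k\phi_k(t),\qquad f_W(t)=\frac{e^{W(t)}}{\int e^W d\mu}, \tag{1}$$

where the $x_k$ are independent $N(0,1)$ variables and the $\phi_k$ are measurable. The covariance is $\sigma(s,t)=\langle\phi(s),\phi(t)\rangle$, where $\langle\cdot,\cdot\rangle$ and $|\cdot|$ denote the inner product and norm of $\ell^2$. We assume throughout that

$$\sup_t\sigma(t,t)\le\tau^2,\qquad \tau\ge1 .$$

Every continuous covariance on a separable metric space has a representation (1). The representation is used only in proofs.

Given $W$, the observations $\mathbf y=(y_1,\dots,y_n)$ are independent with $\mu$-density $f_W$. We write $\Pi$ for the prior, $\Pi(\cdot\mid\mathbf y)$ for the posterior of $W$, and $K(\cdot,\cdot)$ for Kullback-Leibler divergence. The measure $\mu$ is the prior guess. It may be uniform on $[0,1]^d$, or a fixed parametric distribution on $\mathbb R^d$.

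A *node* is a point at which an algorithm evaluates the covariance. We work in real arithmetic, and count a draw from $\mu$ or an evaluation of $\sigma$ as one operation.

Given the values $\mathbf W_T$ on a finite set $T$, the prior process is the sum of Tokdar's imputed process $E(W\mid\mathbf W_T)$ and an independent Gaussian residual. We keep this residual. A pair $(T,\mathbf W_T)$ then represents an entire random path, which can be revealed at further points by Gaussian conditioning. Our algorithms return paths in this form.

## 3 Imputation with Random Nodes

Introduce an intercept $c$ and put $V=W+c$. Integrating

$$\exp\Big\{\sum_{i=1}^nV(y_i)-n\int e^Vd\mu\Big\}$$

over $c\in\mathbb R$ gives a constant multiple of the likelihood $\prod_i f_W(y_i)$. Fix a level $b\ge2$ and set

$$\ell=1+\log b,\qquad B=40b,\qquad A=8n\tau^2,$$

$$g(v)=\begin{cases}B-e^v,&e^v\le B/2,\\ B^2e^{-v}/4,&e^v>B/2,\end{cases}\qquad h=B-g .$$

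The function $h$ is increasing and equals $e^v$ for $v\le\ell+1$. It is continuously differentiable, with $0<h'(v)\le\min(e^v,B/2)$. The function $\log g$ is concave and 1-Lipschitz.

Replace $e^V$ by $h(V)$ in the integral above, and draw nodes from a Poisson process with intensity $ng(V)\,d\mu$. The likelihood of these nodes contains the factor $\exp\{-n\int g(V)d\mu\}$. Since $g+h$ is constant, the two integrals cancel. This leads to the following sampler.

**Algorithm I:**

**Initialize:** Draw *guard nodes* $\mathbf u=(u_1,\dots,u_M)$ independently from $\mu$, and keep them for the whole run. Let
$$\Omega_{\mathbf u}=\{|c|\le A,\ \max_jV(u_j)\le\ell\}.$$
Let $T$ consist of the data and the guards. Draw $\mathbf W_T$ from the prior and $c$ uniformly from $[-A,A]$, repeating until $\Omega_{\mathbf u}$ holds.

**Update nodes:** Draw a Poisson$(nB)$ number of candidates from $\mu$ and reveal $W$ at them. Retain each candidate $t$ independently with probability $g(V(t))/B$, and call the retained points $\mathbf z$. Let the new $T$ consist of the data, the guards and $\mathbf z$.

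**Update process:** Draw $(\mathbf W_T,c)$ afresh from the density proportional to
$$1_{\Omega_{\mathbf u}}\prod_{i=1}^ne^{V(y_i)}\prod_{z\in\mathbf z}g(V(z)), \tag{2}$$
taken with respect to the prior of $\mathbf W_T$ times Lebesgue measure.

**Output:** After a prescribed number of sweeps through the two updates, return the path represented by $(T,\mathbf W_T)$.

The distribution (2) is finite dimensional and log-concave, and it contains no integral. It resembles the posterior in Gaussian process classification, and can be sampled in polynomial time.

## 4 Accuracy and Cost

**Theorem 4.1** *There are universal constants $C_0,C_1,C_2$ with the following property. Let $b\ge2$ and $0<\varepsilon\le1/2$, and put*
$$\delta=\Big(\frac{\varepsilon}{nb\tau}\Big)^{C_0},\qquad L=\log\frac{nb\tau}{\delta}.$$
*Suppose that $n\ge C_1L$, and that the data satisfy*
$$E\Big[\int f_W1\{f_W>b\}\,d\mu\ \Big|\ \mathbf y\Big]\le\delta. \tag{3}$$
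*Run Algorithm I for $\lceil L\rceil$ sweeps with $M=\lceil C_2nb\tau^2L^3\rceil$. Sample (2) to total variation error $\varepsilon/(2\lceil L\rceil)$ in each sweep. Then the law of the returned path is within total variation distance $\varepsilon$ of $\Pi(\cdot\mid\mathbf y)$.*

*The expected total number of nodes is*
$$O\big(nb\tau^2\log^3(nb\tau/\varepsilon)\big),$$
*and the expected running time is polynomial in $n$, $b$, $\tau$ and $\log(1/\varepsilon)$.*

**Remark** The theorem holds for each data set satisfying (3), however it was generated. It concerns the whole path, with the random nodes averaged out. No constant depends on $\mathcal I$, $\mu$ or $\sigma$.

**Remark** The proof also controls the joint law of $(W,c)$. An approximate predictive draw is therefore obtained by proposing $t\sim\mu$ and accepting with probability $\min(1,e^{V(t)-\ell})$. On the regular states of Lemma A.1, this takes $O(b)$ proposals on average and reproduces $f_W$ to total variation error $2\sqrt\delta$.

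### 4.1 When the Condition Holds

**Corollary 4.2**

*(a) Let $\mathbf y$ be drawn from the model, and let $n\ge C(\tau^2+\log(1/\varepsilon))$. For a level $b$ depending only on $n,\tau,\varepsilon$, the hypotheses of Theorem 4.1 hold with probability at least $1-\varepsilon$. The expected number of nodes is at most*
$$n\exp\{C\tau^2+C\tau\sqrt{\log(n/\varepsilon)}\}.$$
*Here $C$ is universal.*

*(b) Fix $\tau$, $\varepsilon$ and $F$. Let the data be independent with a $\mu$-density $f_0\le F$. With probability tending to one, uniformly in $\mathcal I,\mu,\sigma$ and $f_0$, the hypotheses hold with $b=e^{C\sqrt n}$, where $C=C(\tau,F)$.*

*(c) Fix $\varepsilon$ and a prior on $[0,1]^d$, with $\mu$ uniform and with $\alpha$-Hölder paths, $0<\alpha\le1$. Let the data be independent with a continuous positive density $f_0$. Suppose that, for large $n$,*
$$\Pi(\|W-\log f_0\|_\infty\le r_n)\ge e^{-nr_n^2},\qquad r_n=n^{-d/(4\alpha+2d)}.$$
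*With probability tending to one, the hypotheses hold with a constant $b$, so that $O(n\log^3n)$ nodes suffice.*

Part (a) applies to every prior of Section 2. For fixed $\tau$ and $\varepsilon$, it gives polynomial time and $n^{1+o(1)}$ nodes in any dimension. The assumption in (c) is the usual prior mass condition for posterior contraction at rate $r_n$. For Lipschitz paths on $[0,1]$, that rate is only $n^{-1/6}$.

## 5 How Many Nodes Are Needed

Take $\mathcal I=[0,1]$ with $\mu$ uniform. Consider any algorithm that knows the data and learns about $\sigma$ only through its values at pairs formed from the data and at most $m$ further nodes. It may choose these nodes randomly and adaptively, and its running time is unrestricted.

**Theorem 5.1** *There is a universal $c_0>0$ such that the following hold for all large even $n$.*

*(a) Let $4\le b\le e^{\sqrt n}$. Suppose that the algorithm samples the posterior of $f_W(y_1)/f_W(y_n)$ to total variation error $1/4$, for every data set and every prior with $\tau=1$ and $f_W\le b$ almost surely. Then $m\ge c_0nb$.*

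*(b) Let the data be independent with density $3/2$ on $[0,1/2]$ and $1/2$ on $(1/2,1]$. Suppose that, for every prior with $\tau=1$, the algorithm computes the posterior predictive probability of $[0,1/2]$ to within $0.03$ with probability at least $2/3$. Then $m\ge e^{\sqrt n/10}/4$.*

Part (a) shows that the factor $nb$ in Theorem 4.1 cannot be improved. Part (b) shows that (3) cannot be replaced by a bound on the true density. Together with Corollary 4.2(b), it identifies the worst case cost for bounded true densities as $\exp(\Theta(\sqrt n))$.

## 6 Unknown Covariance Parameters

Let the covariance be $\sigma_\gamma$ with $\gamma\sim H$. Our contraction argument does not apply to this mixture. For data drawn from the model, a simpler method still gives a dimension-free bound, with quadratically many nodes.

Draw $z_1,\dots,z_m$ from $\mu$ once, and replace the normalizing integral in the likelihood by
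$$\widehat I=\frac1{n+m}\Big(\sum_{i=1}^ne^{W(y_i)}+\sum_{j=1}^me^{W(z_j)}\Big). \tag{4}$$
This is a Monte Carlo likelihood in the sense of Geyer and Thompson (1992), with the data included in the average.

**Theorem 6.1** *Let $H$ have finite support, and let every $\sigma_\gamma$ have variance at most $\tau^2$. Take $m=\lceil64n^2e^{8\tau^2}/\varepsilon^2\rceil$, where $0<\varepsilon\le1/2$. There is a sampler based on (4) whose total variation distance from the exact posterior of $(\gamma,W)$ is at most $\varepsilon$ on average over data drawn from the model. Its running time is polynomial in $m$ and in the size of the support of $H$.*

## 7 Discussion

Nodes do not have to cover the sample space. Under (3), a logarithmic number of random node sets, each of size about $nb$, reproduces the posterior of the whole process. The obstacle is the height of the posterior densities, and Theorem 5.1 shows that this obstacle is real for methods that apply to all covariances.

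Several limitations remain.

- The level $b$ is an input, and we give no way to certify (3) from the data.
- The running time rests on general log-concave samplers. We have not optimized its exponent or tested the method numerically.
- The lower bounds use piecewise constant covariances that depend on $n$. They leave room for faster methods tailored to a particular smooth covariance.
- We do not know whether a nearly linear number of nodes suffices when the covariance parameters are random.

## Appendix: Proofs

### A.1 Proof of Theorem 4.1

Write $N=nb\tau\ge2$. We choose $C_2$ first, in Lemma A.2, and then take $C_0$ and $C_1$ large. The letter $C$ denotes universal constants that do not depend on $C_0$ or $C_1$. We may assume $\sqrt\delta\le1/10$ and $L\le n$, so that $M\le N^C$.

A state is a point $\omega=(x,c)\in\mathbb R^{\mathbb N}\times\mathbb R$. Let $\nu$ be the prior law of $x$. Let $\lambda$ be the product of $\nu$ and the uniform law on $[-A,A]$. For two states with $x-x'\in\ell^2$, put
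$$\xi=x-x',\qquad a=c-c',\qquad r=\tau|\xi|+|a| .$$
Then $V-V'=\langle\xi,\phi\rangle+a$, and so $|V-V'|\le r$.

**The exact posterior.** Let $S(V)=\log\int e^Vd\mu$. Let $\Phi(s)=e^s$ for $s\le2$, continued by its tangent line for $s>2$. Define
$$U(\omega)=n\Phi(S(V))-\sum_iV(y_i),\qquad \pi(d\omega)\propto e^{-U(\omega)}\nu(dx)\,dc .$$
Substitute $s=S(V)=S(W)+c$. This shows that, under $\pi$, the path $W$ has exactly the law $\Pi(\cdot\mid\mathbf y)$. It also shows that $s$ is independent of $W$, with density proportional to $e^{-n(\Phi(s)-s)}$. The convex function $\Phi(s)-s$ has its unique minimum at zero. Since $n\ge C_1L$,
$$\pi(|S(V)|>1/2)\le\delta. \tag{5}$$

The log likelihood is $2n\tau$-Lipschitz along $\ell^2$. By Gaussian concentration and Jensen's inequality, the posterior density with respect to $\nu$ has second moment at most $e^{8n^2\tau^2}$. The function $S(W)$ is $\tau$-Lipschitz, and its prior mean lies in $[0,\tau^2/2]$. Concentration and the Cauchy-Schwarz inequality give
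$$\pi(|S(W)|>7n\tau^2)\le\big(2e^{8n^2\tau^2-18n^2\tau^2}\big)^{1/2}\le\delta. \tag{6}$$

**The target of the chain.** Define
$$U_*(\omega)=n\int h(V)d\mu-\sum_iV(y_i),\qquad \pi_*(d\omega)\propto1_{\Omega_{\mathbf u}}e^{-U_*(\omega)}\lambda(d\omega).$$
Suppose that $\omega\sim\pi_*$ and that $\mathbf z$ is Poisson with intensity $ng(V)d\mu$. Because $g+h=B$, the conditional $\lambda$-density of $\omega$ given $\mathbf z$ is proportional to (2). It depends only on $(\mathbf W_T,c)$, so the rest of the path has its prior conditional law. Hence Algorithm I, with exact draws from (2), is a two-block Gibbs sampler for $\pi_*$.

**Lemma A.1** *Let $\omega'\sim\pi$ be independent of $\mathbf u$. There is an event of probability at least $1-N^C\sqrt\delta$ on which the following hold.*

*(i) $|c'|\le A$, $|S(V')|\le1/2$ and $\int e^{V'}1\{V'>\ell\}d\mu\le\sqrt\delta$.*

*(ii) $-2\le\max_jV'(u_j)\le\ell$.*

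*(iii) For every $\omega\in\Omega_{\mathbf u}$ with $\xi\in\ell^2$,*
$$R(\omega,\omega'):=\int(V-\ell)1\{V>\ell+1,\ V'\le\ell\}\,d\mu\le\frac{Cr^2\log(M/\delta)}{M},$$
*where $C$ does not depend on $C_2$.*

On this event we call $\omega'$ *regular* for $\mathbf u$. Regular states belong to $\Omega_{\mathbf u}$.

**Proof** We have $e^{V'}=e^{S(V')}f_{W'}$. By (3), (5), (6) and Markov's inequality, (i) fails with probability at most $2\delta+2\sqrt\delta$. Under (i),
$$\mu(V'>\ell)\le\sqrt\delta,\qquad \int_{V'\le\ell}e^{V'}d\mu\ge\tfrac12. \tag{7}$$
The second inequality gives $e^{-2}+e^\ell\mu(V'\ge-2)\ge1/2$, and hence $\mu(V'\ge-2)\ge1/(8b)$. Given (i), part (ii) therefore fails with probability at most $M\sqrt\delta+e^{-M/(8b)}$.

For (iii), fix $\omega'$ and $\theta\in\{1,2,4,\dots\}$. Put $\varsigma^2=\theta^2/(4\log M)$. Let $P$ be the law of the coefficients of
$$G=\varsigma(W''/\tau+x_0),$$
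where $W''$ is a prior path and $x_0$ is an independent $N(0,1)$ variable. Let $E_G=\{t:V'(t)+G(t)>\ell+\theta\}$, and put
$$Y(G)=\tfrac M2\mu(E_G)-\#\{j:u_j\in E_G\}.$$
For fixed $G$, the mean of $e^{Y(G)}$ over $\mathbf u$ is at most one. Thus $\int e^YdP\le2\theta/\delta$ for all these $\theta$ simultaneously, except with probability $\delta$.

Let $Q$ be the translate of $P$ by $(\xi,a)$. The Cameron-Martin formula gives $K(Q,P)\le r^2/(2\varsigma^2)$. Under $Q$, the function $V'+G$ is $V$ plus centered Gaussian noise of variance at most $2\varsigma^2$.

Consequently each guard belongs to $E_G$ with probability at most $e^{-\theta^2/(4\varsigma^2)}=1/M$. Each point with $V>\ell+\theta$ belongs to $E_G$ with probability at least $1/2$. The entropy inequality $\int YdQ\le K(Q,P)+\log\int e^YdP$ now yields
$$\tfrac M4\,\mu(V>\ell+\theta)\le1+\frac{2r^2\log M}{\theta^2}+\log\frac{2\theta}\delta .$$
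On $\{V'\le\ell\}$ we have $V-\ell\le r$. Hence $R\le\sum_{\theta<r}2\theta\,\mu(V>\ell+\theta)$, and summing over dyadic $\theta$ proves (iii). $\square$

Define
$$D(v,v')=h(v)-h(v')-h'(v')(v-v'),$$
$$k(v,v')=g(v)\log\frac{g(v)}{g(v')}-g(v)+g(v'),$$
and put $\mathcal D=n\int D(V,V')d\mu$ and $\mathcal K=n\int k(V,V')d\mu$. Here $\mathcal D$ is the first order Taylor remainder of $U_*$ at $\omega'$, and it may be negative. The quantity $\mathcal K\ge0$ is the Kullback-Leibler divergence between the laws of $\mathbf z$ given $\omega$ and given $\omega'$. The Lipschitz bounds on $h$ and $\log g$ imply
$$D(v,v')-2k(v,v')\ge-5B|v-v'|. \tag{8}$$
At a regular state, much more is true.

**Lemma A.2** *If $C_2$ is large enough, $\omega'$ is regular, $\omega\in\Omega_{\mathbf u}$ and $\xi\in\ell^2$, then*
$$\mathcal D+\tfrac14|\xi|^2\ge2\mathcal K-5nB\sqrt\delta\,r .$$

**Proof** For $p,q>0$,
$$\frac{(p-q)^2}{2\max(p,q)}\le p\log\frac pq-p+q\le\frac{(p-q)^2}{2\min(p,q)} .$$
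Let $v,v'\le\ell+1$. Apply the lower bound with $(p,q)=(e^{v'},e^v)$, and the upper bound with $(p,q)=(g(v),g(v'))$. This gives
$$k(v,v')\le\frac{e^2b}{B-e^2b}\,D(v,v')\le\tfrac14D(v,v').$$
If instead $v'\le\ell$ and $v>\ell+1$, then $k(v,v')\le B$ and $D(v,v')\ge D(\ell+1,v')-B(v-\ell)$. Combining the two cases, for $v'\le\ell$ and every $v$,
$$D(v,v')-2k(v,v')\ge\tfrac12D(v\wedge(\ell+1),v')-3B(v-\ell)1\{v>\ell+1\}.$$
Integrate this over $\{V'\le\ell\}$, and use (7) and (8) on the complement. It remains to prove that
$$3nBR\le\tfrac14|\xi|^2+\tfrac12\mathcal D_0,\qquad \mathcal D_0=n\int_{V'\le\ell}D(V\wedge(\ell+1),V')\,d\mu\ge0. \tag{9}$$

If $\tau|\xi|+a\le1$, then $R=0$ and (9) holds. Otherwise $a>-\tau|\xi|$. Some guard has $V'\ge-2$ and $V\le\ell$, which gives $a\le\tau|\xi|+\ell+2$. Thus $r\le2\tau|\xi|+CL$. There are two cases.

If $\tau|\xi|\ge1/4$, then $r\le CL\tau|\xi|$. For large $C_2$, Lemma A.1(iii) gives
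$$3nBR\le\frac{Cnb\tau^2L^2\log(M/\delta)}M\,|\xi|^2\le\tfrac14|\xi|^2 .$$

If $\tau|\xi|<1/4$, then $r\le CL$, and the same lemma gives $3nBR\le1/32$. In this case $a>3/4$, so $V-V'\ge1/2$ everywhere. The integrand of $\mathcal D_0$ is then at least $(e^{1/2}-3/2)e^{V'}\ge e^{V'}/8$. By (7), $\mathcal D_0\ge n/16$. This proves (9). $\square$

We also need the displacement convexity of entropy. It is due to McCann (1997), and to Fang, Shao and Sturm (2010) on Wiener space. Write $\mathrm{Ent}(\rho)=K(\rho,\lambda)$.

**Lemma A.3** *Let $\rho',\rho$ have finite entropy. There is a coupling $\omega'\sim\rho'$, $\omega\sim\rho$ such that the law $\rho^{(t)}$ of $(1-t)\omega'+t\omega$ satisfies*
$$\mathrm{Ent}(\rho^{(t)})+\tfrac{t(1-t)}2E|\xi|^2\le(1-t)\mathrm{Ent}(\rho')+t\,\mathrm{Ent}(\rho),\qquad0<t<1 .$$
*In particular, $E|\xi|^2<\infty$.*

**Proof** Couple the marginals of $(x_1,\dots,x_j,c)$ optimally for quadratic cost. McCann's theorem states that entropy relative to Lebesgue measure is convex along the resulting interpolation. Adding the Gaussian potential $\frac12\sum_{i\le j}x_i^2$ gives the asserted inequality for these marginals.

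Append the same independent standard Gaussian tail to both coupled vectors. The endpoint entropies are then at most $\mathrm{Ent}(\rho')$ and $\mathrm{Ent}(\rho)$. As $j\to\infty$, the endpoint laws converge weakly to $\rho'$ and $\rho$ in the product topology. The couplings are therefore tight. Both terms on the left are lower semicontinuous, so any limit point has the required property. $\square$

Fix $\mathbf u$, and let $\pi^\circ=\pi(\cdot\mid\Omega_{\mathbf u})$.

**Lemma A.4** *Let $\rho'$ be either $\pi^\circ$ or $\pi_*$, and let $p$ be the $\rho'$-probability that the state is not regular. For every $\rho$ on $\Omega_{\mathbf u}$ with $K(\rho,\pi_*)<\infty$, there is a coupling $\omega'\sim\rho'$, $\omega\sim\rho$ such that*
$$K(\rho,\pi_*)\ge K(\rho',\pi_*)+2E\mathcal K-N^C(\sqrt\delta+p).$$

**Proof** Both $U$ and $U_*$ have exponential moments of all orders under $\lambda$. It follows that $\rho'$ and $\rho$ have finite entropy, and that both potentials are integrable under every law of finite entropy. Take the coupling of Lemma A.3.

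Let $\Psi=U$ if $\rho'=\pi^\circ$, and let $\Psi=U_*$ if $\rho'=\pi_*$. The law $\rho'$ minimizes $\mathrm{Ent}+E\Psi$ among laws on the convex set $\Omega_{\mathbf u}$. Compare it with $\rho^{(t)}$, divide by $t$, and let $t\downarrow0$. The difference quotients of $\Psi$ are bounded by $CnBr$, which is integrable. We obtain
$$\mathrm{Ent}(\rho)-\mathrm{Ent}(\rho')\ge E\big[\tfrac12|\xi|^2-\dot\Psi\big],$$
where a dot denotes the derivative at $\omega'$ in the direction $\omega-\omega'$. Since $U_*(\omega)-U_*(\omega')=\dot U_*+\mathcal D$,
$$K(\rho,\pi_*)-K(\rho',\pi_*)\ge E\big[\tfrac12|\xi|^2+\mathcal D+\dot U_*-\dot\Psi\big]. \tag{10}$$

At every state, $|\dot U_*-\dot U|\le n(B/2+e^2)r\le nBr$. At a regular state, $\Phi$ coincides with the exponential near $S(V')$, and so
$$|\dot U_*-\dot U|\le nr\int|h'(V')-e^{V'}|\,d\mu\le n\sqrt\delta\,r .$$
Put $\kappa=6nB(\sqrt\delta+1\{\omega'\text{ is not regular}\})$. By Lemma A.2 and (8), the right side of (10) is at least $2E\mathcal K+E[|\xi|^2/4-\kappa r]$. Finally, $r\le\tau|\xi|+2A$ gives
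$$\tfrac14|\xi|^2-\kappa r\ge-\kappa^2\tau^2-2A\kappa .$$
Taking expectations proves the lemma. $\square$

**The target is close to the posterior.** Let $p_{\mathbf u}$ be the $\pi$-probability that the state is not regular for $\mathbf u$. Regular states lie in $\Omega_{\mathbf u}$. Hence $\|\pi-\pi^\circ\|_{TV}\le p_{\mathbf u}$, and $\pi^\circ$ gives the irregular states probability at most $p_{\mathbf u}$.

Apply Lemma A.4 with $\rho'=\pi^\circ$ and $\rho=\pi_*$. It gives $K(\pi^\circ,\pi_*)\le N^C(\sqrt\delta+p_{\mathbf u})$. Put $\eta=(\sqrt\delta+p_{\mathbf u})^{1/2}$. By Pinsker's inequality,
$$\|\pi-\pi_*\|_{TV}\le N^C\eta,\qquad \pi_*(\text{not regular})\le N^C\eta. \tag{11}$$

**Each sweep contracts.** Let $\rho_j$ be the law of the state after $j$ exact sweeps. Apply Lemma A.4 with $\rho'=\pi_*$ and $\rho=\rho_j$. By joint convexity of divergence, the laws of $\mathbf z$ generated from $\rho_j$ and from $\pi_*$ have divergence at most $E\mathcal K$. The draw from (2) cannot increase this divergence. Using (11), we conclude that
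$$K(\rho_{j+1},\pi_*)\le E\mathcal K\le\tfrac12K(\rho_j,\pi_*)+N^C\eta. \tag{12}$$

**The initial state.** We have $\rho_0=\lambda(\cdot\mid\Omega_{\mathbf u})$. Restricting to $c\le-A/2$ shows that
$$\lambda(\Omega_{\mathbf u})\ge\tfrac14\big(1-Me^{-A^2/(8\tau^2)}\big)\ge\tfrac18 .$$
Also $0\le h\le B$, and $\sum_iW(y_i)$ has prior variance at most $n^2\tau^2$. Therefore
$$K(\rho_0,\pi_*)=E_{\rho_0}U_*+\log E_{\rho_0}e^{-U_*}\le N^C .$$

**The total error.** Iterate (12) for $j=\lceil L\rceil$ sweeps. Together with (11) and Pinsker's inequality, this gives
$$\|\rho_j-\pi\|_{TV}\le N^C(2^{-j/2}+\sqrt\eta).$$
Now $2^{-j/2}\le\delta^{1/8}$, and Lemma A.1 gives $Ep_{\mathbf u}\le N^C\sqrt\delta$. By Jensen's inequality, the average of the bound over $\mathbf u$ is at most $N^C\delta^{1/8}$. This is at most $\varepsilon/2$ when $C_0$ is large. Inexact draws from (2) add at most $\varepsilon/2$.

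**The cost.** The expected number of nodes is at most $n+M+nB\lceil L\rceil$. To sample (2), write $\mathbf W_T=\boldsymbol\Sigma_T^{1/2}\mathbf X$, where $\boldsymbol\Sigma_T$ is the prior covariance matrix. The log density of $(\mathbf X,c)$ is $-|\mathbf X|^2/2$ plus a concave function with Lipschitz constant at most $2\tau(n+|\mathbf z|)$. Its support is a polyhedron on which $|c|\le A$, and which contains the ball of radius $1/(2\tau)$ about the origin.

The density thus has polynomially bounded second moment, and its level sets of constant probability contain balls of inverse polynomial radius. Its logarithm at the origin is within a polynomial of its maximum. Lovász and Vempala (2006, 2007) show that a log-concave density with these properties can be sampled to error $\varepsilon'$ in time polynomial in the dimension, these bounds and $\log(1/\varepsilon')$. The remaining steps are Gaussian linear algebra. $\square$

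### A.2 Proof of Corollary 4.2

Jensen's inequality gives $f_W(t)\le\exp\{W(t)-\int Wd\mu\}$. The exponent is a centered Gaussian variable with variance at most $4\tau^2$. Hence, under the prior,
$$E\int f_W^q\,d\mu\le e^{2q^2\tau^2},\qquad q\ge1. \tag{13}$$
For $\log b\ge4\tau^2$, the choice $q=\log b/(4\tau^2)$ yields
$$E\int f_W1\{f_W>b\}d\mu\le b^{1-q}e^{2q^2\tau^2}=b\,e^{-(\log b)^2/(8\tau^2)}. \tag{14}$$

(a) For data drawn from the model, (14) bounds the mean of the left side of (3). By Markov's inequality, (3) fails with probability at most
$$(nb\tau/\varepsilon)^{C_0}\,b\,e^{-(\log b)^2/(8\tau^2)}. \tag{15}$$
This is at most $\varepsilon$ when $\log b$ is a large multiple of $\tau^2+\tau\sqrt{\log(n/\varepsilon)}$. For this $b$ we have $L=O(\tau^2+\log(n/\varepsilon))$. Both the condition $n\ge C_1L$ and the node bound follow.

(b) The marginal density of the data under the model satisfies
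$$E\prod_if_W(y_i)\ge\exp\{-nES(W)\}\ge e^{-n\tau^2/2}. \tag{16}$$
Probabilities under $f_0$ are therefore at most $F^ne^{n\tau^2/2}$ times those under the model. Multiply (15) by this factor, and take $\log b=C\sqrt n$ with $C=C(\tau,F)$ large. The product tends to zero, and $L=O(\sqrt n)$.

(c) Put $J=nr_n^2=n^{2\alpha/(2\alpha+d)}$ and $F=\sup f_0$. Apply the standard evidence bound (Ghosal, Ghosh and van der Vaart 2000, Lemma 8.1) to the set $\|W-\log f_0\|_\infty\le r_n$. It gives a constant $C_3$ such that
$$\int\prod_i\frac{f_W}{f_0}(y_i)\,d\Pi\ge e^{-C_3J}$$
with probability tending to one. By Fernique's theorem, the Hölder seminorm of $W$ exceeds $C_4\sqrt J$ with prior probability at most $e^{-(C_3+2)J}$, for large $C_4$.

Partition $[0,1]^d$ into equal cubes of volume $v\asymp J^{-d/(2\alpha)}$, small enough that paths within this seminorm bound oscillate by at most one on each cube. Then $nv\asymp J$. Let $\mathcal E$ be the event that every cube contains at most $2Fnv$ observations. Its probability under $f_0$ tends to one.

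If such a path has $\sup f_W>b\ge4eF$, some cube has $f_W$-probability at least $bv/e$. By Chernoff's bound, $\mathcal E$ then has probability at most $e^{-bnv/(8e)}$ under $f_W$. For a large constant $b$, this is at most $e^{-(C_3+2)J}$. Therefore
$$E_{f_0}\Big[1_{\mathcal E}\int_{\sup f_W>b}\prod_i\frac{f_W}{f_0}(y_i)\,d\Pi\Big]\le2e^{-(C_3+2)J}.$$
Markov's inequality and the evidence bound give $\Pi(\sup f_W>b\mid\mathbf y)\le e^{-J}$ with probability tending to one. This implies (3) for large $n$. $\square$

### A.3 Proof of Theorem 5.1

(a) Divide $[0,1]$ into $J$ equal cells. We let $J\to\infty$ with $n$ and $b$ fixed. Place the first $n/2$ observations in cell 1 and the rest in cell 2. Let the set $\Gamma$ contain cell 1, exclude cell 2, and contain each other cell independently with probability $p$. Take $W=x1_\Gamma$ with $x\sim N(0,1)$.

We compare $p=p_0$ with $p=p_1$, where
$$p_i=\frac1{1+e^{\theta_i}},\qquad\theta_0=\log(b/2),\qquad\theta_1=\theta_0-C_5/\sqrt n .$$
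In either case $\mu(\Gamma)\to p_i$ in probability. With probability tending to one, it follows that
$$f_W\le\max\{1/\mu(\Gamma),\ 1/(1-\mu(\Gamma))\}\le b\quad\text{for every }x .$$

Put $\theta=\log\{(1-\mu(\Gamma))/\mu(\Gamma)\}$. The posterior density of $x=\log\{f_W(y_1)/f_W(y_n)\}$ is proportional to $e^{-x^2/2}\cosh^{-n}((x-\theta)/2)$. Up to a constant, $w=\sqrt n(x-\theta)$ therefore has log density
$$-\frac{w\theta}{\sqrt n}-\frac{w^2}{2n}-n\log\cosh\frac w{2\sqrt n}.$$
Here $|\theta|\le\sqrt n$. Also $n\log\cosh(w/(2\sqrt n))$ lies between a positive multiple of $\min(w^2,\sqrt n|w|)$ and $w^2/8$. The laws of $w$ are thus uniformly tight for large $n$. Choose $C_5$ so that $\Pr(|w|\ge C_5/3)\le1/20$.

Now compare the algorithm's value of $x$ with $(\theta_0+\theta_1)/2$. This tests $p_0$ against $p_1$, with each error probability at most $0.3+o(1)$. Each node reveals at most one new Bernoulli variable. The two transcript laws therefore have divergence at most
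$$m\,\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac{Cm}{nb}.$$
Pinsker's inequality forces $m\ge c_0nb$.

(b) Let $W=x\phi$ with $x\sim N(0,1)$, and put $s=x/\sqrt n$. For the first prior, let $\phi=n^{-1/2}$ on $[0,1/2]$ and $\phi=-n^{-1/2}$ elsewhere. Up to a constant, the log posterior density of $s$ is
$$n\{(\tfrac12+o_P(1))s-\log\cosh s-s^2/2\}.$$
The posterior concentrates at the root $s_*>1/4$ of $s+\tanh s=1/2$. The predictive probability of $[0,1/2]$ converges to $(1+\tanh s_*)/2>0.62$.

For the second prior, divide $(1/2,1]$ into $J=\lceil e^{\sqrt n/10}\rceil$ equal cells. Choose one of them uniformly at random, and change $\phi$ to $1$ on it. Then $\int e^Wd\mu\ge e^{s\sqrt n}/(2J)$. For large $n$ and all $s\ge0.11$, the log likelihood is at most
$$ns+x\,n_*-n\big(\sqrt n(s-0.1)-\log4\big),$$
where $n_*$ is the number of observations in the chosen cell. With probability tending to one, $n_*=0$, and this bound is then at most $-n$. By (16), the posterior probability of $s\ge0.11$ is at most $e^{-n/2}$.

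For $0\le s<0.11$, the $f_W$-probability of $[0,1/2]$ is at most $(1+\tanh s)/2\le0.555$. For $s<0$, it is at most $1/(2-1/J)$. The predictive probability is therefore below $0.56$ with probability tending to one.

The two priors produce the same transcript unless an observation or a node falls in the chosen cell. This has probability at most $(n+m)/J$. An algorithm with the stated accuracy distinguishes the priors by comparing its output with $0.59$. Hence $(n+m)/J\ge1/3-o(1)$, which proves (b). $\square$

### A.4 Proof of Theorem 6.1

Put $I=\int e^Wd\mu$. With respect to the prior of $(\gamma,W)$ times $\mu^{n+m}$, define
$$p=I^{-n}\prod_ie^{W(y_i)},\qquad q=\widehat I^{\,-n}\prod_ie^{W(y_i)} .$$
Conditioning $p$ on $(\mathbf y,\mathbf z)$ gives the exact posterior. Conditioning $q$ gives the posterior based on (4).

Average $q$ over all choices of which $n$ of the $n+m$ points are labelled as data. By Maclaurin's inequality, this average is at most one. Hence $\int q\le1$.

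Let $\chi=e^{8\tau^2}$, which bounds $E\int f_W^2d\mu$ by (13). We have
$$(\widehat I/I-1)_+\le\frac1m\sum_if_W(y_i)+\Big|\frac1m\sum_jf_W(z_j)-1\Big| .$$
Since $1-s^{-n}\le n(s-1)$ for $s\ge1$,
$$\int|p-q|\le2\int(p-q)_+\le2nE_p(\widehat I/I-1)_+\le\frac{2n^2\chi}m+2n\sqrt{\frac\chi m}\le\frac\varepsilon2 .$$
Under $p$, the mean total variation distance between the two conditional laws is at most $\int|p-q|$.

For fixed $\gamma$, the conditional law under $q$ is determined by the values of $W$ at the $n+m$ points. In standardized coordinates, it is a Gaussian density times the exponential of a concave $2n\tau$-Lipschitz function. The algorithms of Lovász and Vempala (2006) sample such a density in polynomial time. They also compute its normalizing constant to relative error $\varepsilon'$, with high probability, in time polynomial in the same parameters and $1/\varepsilon'$.

Use the estimated constants to draw $\gamma$, and then sample the corresponding density. With all tolerances and the total failure probability set to small multiples of $\varepsilon$, this adds at most $\varepsilon/2$ to the error. $\square$
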